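# SHARP DETECTION BOUNDARIES FOR HIGH DIMENSIONAL COVARIANCE TESTING WITHOUT WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

This paper determines the minimax detection boundary for testing that a covariance matrix is diagonal against sparse and weak alternatives, when the variables are neither Gaussian nor weakly dependent. Over the class of all sub-Gaussian random vectors, the boundary is the classical one for sparse Gaussian means. This holds at every sparsity level $\beta\in(1/2,1)$ whenever $\log p=o(n)$. The boundary rises to exactly $2\beta-1$ for sub-exponential vectors, and to exactly $\beta$ when only marginal moments are controlled. No tail exponent weaker than the sub-Gaussian one preserves the classical boundary. All three boundaries are attained by adaptive, polynomial time tests. The main tool is a structure theorem for sub-Gaussian vectors: after $O(p)$ pairs of variables are set aside, the remaining pairs split into boundedly many classes within which the products of the variables are nearly uncorrelated.

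*Keywords and phrases:* Covariance matrix, Detection boundary, Fourth moments, Minimax, Rare and faint signal, Sub-Gaussian vector.

## 1. Introduction

Testing whether $p$ variables are uncorrelated, from $n$ observations, is a basic problem of high dimensional inference. Sums of squared sample covariances are effective against dense signals (Chen, Zhang and Zhong, 2010; Cai and Ma, 2013), and maxima against sparse and strong signals (Cai and Jiang, 2011). In the sparse and weak regime, a fraction $q^{-\beta}$ of the $q=p(p-1)/2$ covariances have standardized size $\sqrt{2r\log(q)/n}$. The aim is to find the critical value of $r$. For $q$ independent Gaussian means, Ingster (1997) and Donoho and Jin (2004) found it to be

$$\mathrm{DB}(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le 3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}\tag{1.1}$$

The closest earlier work is Chen, Qiu and Zhang (2023). They proved that $\mathrm{DB}(\beta)$ is a lower boundary for Gaussian covariance testing when $\log p=o(n^{1/3})$. Their multi-level thresholding test attains it for $\beta>5/8-\xi/16$ when $n\asymp p^\xi$, and for $\beta>5/8$ when $\log p\asymp n^{\varpi}$ with $\varpi<1/5$. For non-Gaussian data, they attain it for $\beta>3/4-\xi/8$, provided that $p$ is polynomial in $n$ and that the variables can be ordered into a geometrically mixing sequence. Chen, Guo and Qiu (2019) use the same mixing condition for two samples.

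Outside the Gaussian family, uncorrelated variables may be strongly dependent. A common random scale already destroys mixing, and many sample covariances can even coincide. Maximum tests can be calibrated under general dependence (Chang et al., 2017), but this does not identify the detection boundary. For means, strong dependence changes both the behavior of higher criticism (Hall and Jin, 2008) and the minimax rates (Kotekal and Gao, 2021; Wang, Yang and Tsybakov, 2024). We therefore ask whether (1.1) belongs to covariance testing itself, or only to its weakly dependent special cases. There are three findings, the first two valid for all $\beta\in(1/2,1)$ and $\log p=o(n)$.

1. The minimax boundary over **all sub-Gaussian vectors** is $\mathrm{DB}(\beta)$ (Corollary 1). No independence, mixing or linear model is assumed, and the signals may be placed anywhere. As special cases, this closes both gaps left by Chen, Qiu and Zhang (2023).
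2. The boundary is **$2\beta-1$** for sub-exponential vectors, and remains so if linear combinations have only four bounded moments. It is **$\beta$** under marginal conditions alone (Corollary 1). Every joint tail exponent below two already raises the boundary for $\beta\le3/4$ (Theorem 5). The hard distributions have $\pm1$ coordinates, so the loss is caused by dependence alone.
3. Every sub-Gaussian vector has an exceptional set of $O(p)$ pairs, outside which the sample covariances form boundedly many nearly uncorrelated families (Theorem 2). This set can be learned from the data, and our test searches it separately.

Section 2 formulates the problem and gives the lower boundaries. Section 3 presents the structure theorem and the test, whose power is studied in Section 4. Section 5 treats intermediate tails and mixing data. All proofs are in the Appendix.

## 2. Hypotheses and minimax detection boundaries

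Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$, with law $P$, unknown mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma=(\sigma_{ij})$. Throughout, $n,p\to\infty$ and $\log p=o(n)$. Let $\mathcal E$ be the set of the $q$ pairs $e=\{i,j\}$ with $i\ne j$, and put

$$Y_e=(X_i-\mu_i)(X_j-\mu_j),\quad \sigma_e=\mathrm EY_e,\quad K_{ef}=\mathrm{Cov}(Y_e,Y_f),\quad \theta_e=K_{ee}.$$

The null hypothesis is

$$H_0:\ \sigma_e=0\ \text{ for all }e\in\mathcal E.\tag{2.1}$$

We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, $|\cdot|$ for the Euclidean norm or the cardinality, and $[k]=\{1,\dots,k\}$.

### 2.1. Distribution classes and sparse and weak signals

Fix a constant $\kappa\ge4$.

**ASSUMPTION 1.** $\|X_j-\mu_j\|_8\le\kappa$ for all $j$, and $\theta_e\ge1/\kappa$ for all $e$.

**ASSUMPTION 2.** $\|\langle \mathbf u,\mathbf X-\boldsymbol\mu\rangle\|_4\le\kappa$ for all unit vectors $\mathbf u$.

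**ASSUMPTION 3($\alpha$).** $\|\langle \mathbf u,\mathbf X-\boldsymbol\mu\rangle\|_s\le\kappa s^{1/\alpha}$ for all unit vectors $\mathbf u$ and all $s\ge1$.

Let $\mathcal P_{\mathrm M}$ be the class of laws satisfying Assumption 1, $\mathcal P_{\mathrm F}$ those satisfying Assumptions 1 and 2, and $\mathcal P_\alpha$ those satisfying all three. Thus $\mathcal P_2$ and $\mathcal P_1$ consist of sub-Gaussian and sub-exponential vectors. With $\mathcal P_{\mathrm G}$ denoting the Gaussian members of $\mathcal P_2$,

$$\mathcal P_{\mathrm G}\subset\mathcal P_2\subset\mathcal P_1\subset\mathcal P_{\mathrm F}\subset\mathcal P_{\mathrm M}.$$

For $\beta\in(1/2,1)$ and $r>0$, let $m=\lfloor q^{1-\beta}\rfloor$. Define the standardized signals and the alternative by

$$\nu_e=\frac{\sigma_e}{\sqrt{2\theta_e\log(q)/n}},\qquad \mathcal U(\beta,r)=\{P:\ |\nu_e|\ge\sqrt r\text{ for at least }m\text{ pairs}\}.\tag{2.2}$$

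The signs and positions of these signals are arbitrary, as are the other covariances. The risk of a test $\phi$ over a class $\mathcal P$ is

$$R(\phi;\mathcal P)=\sup_{P\in\mathcal P\cap H_0}\mathbb P(\phi=1)+\sup_{P\in\mathcal P\cap\,\mathcal U(\beta,r)}\mathbb P(\phi=0).$$

We call $r^*(\beta)$ the *detection boundary* of $\mathcal P$ if $\inf_\phi R(\phi;\mathcal P)$ tends to $1$ for $r<r^*(\beta)$ and to $0$ for $r>r^*(\beta)$.

### 2.2. Detection lower boundaries

Define $\rho>0$ by $\rho^2/(1+\rho^2)=2r\log(q)/n$. For Gaussian data we use the prior of Chen, Qiu and Zhang (2023), which places correlation $\rho$ on $m$ random disjoint pairs. For the larger classes, we use priors under which all the signals are copies of a single one.

Let $\omega$ be a vector of independent uniform signs. A *character* is a product of some of its coordinates. Let $v_1,\dots,v_b$ be coordinates of $\omega$, and let $u_1,\dots,u_a$ be distinct characters formed from other coordinates. Given $G\subset[a]\times[b]$ with $|G|\le p$, set

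$$X_{(i,j)}=u_iv_j,\qquad (i,j)\in G,\tag{2.3}$$

and let the other $p-|G|$ variables be further independent signs. The resulting law $P_0$ has mean zero and covariance $\mathbf I_p$.

For a character $c=u_iu_{i'}v_jv_{j'}$ with $j\neq j'$, let $P_c$ be the law of $\mathbf X$ when $\omega$ has density $1+\rho c$. The mean is still zero. The covariance of two distinct variables is $\rho$ if their product is $c$, and zero otherwise. We draw $c$ uniformly from a set $\mathcal C$, with $G=[a]\times[b]$, $b=\lfloor p/a\rfloor$ and one of two designs.

- **Design I.** Here $a=m$, the $u_i$ are independent signs, and $\mathcal C=\{v_jv_{j'}:j<j'\}$.
- **Design II.** Here $a=2^k\in[m,2m)$, the $u_i$ are all the characters of $k$ signs, and $\mathcal C=\{u_iv_jv_{j'}:i\le a,\ j<j'\}$.

In both designs, each $P_c$ has exactly $a\ge m$ nonzero covariances. The number of alternatives is $q^{2\beta-1+o(1)}$ in Design I and $q^{\beta+o(1)}$ in Design II.

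**THEOREM 1.** *For $\beta\in(1/2,1)$, we have $\inf_\phi R(\phi;\mathcal P)\to1$ in each of the following cases:*

*(i) $\mathcal P=\mathcal P_{\mathrm G}$ and $r<\mathrm{DB}(\beta)$;*

*(ii) $\mathcal P=\mathcal P_1$ and $r<2\beta-1$;*

*(iii) $\mathcal P=\mathcal P_{\mathrm M}$ and $r<\beta$.*

For $\log p=o(n^{1/3})$, part (i) is Theorem 1 of Chen, Qiu and Zhang (2023). Our proof keeps their decomposition into paths and cycles and evaluates the cycles exactly.

## 3. Screened thresholding test

An example shows the obstacle to attaining (1.1). Let $X_{2l-1}=u_l$ and $X_{2l}=u_lv$ for $l\le m$. Here $v$, the $u_l$ and the remaining variables are independent signs, all uniform except that $\mathrm Ev=\rho$. This vector is sub-Gaussian, yet its $m$ signal products are identical.

In units of $\sqrt{2\log q}$, the $m$ standardized signal statistics all equal $\sqrt r+o_P(1)$. They contribute nothing above a threshold $t>\sqrt r$. At $t\le\sqrt r$ they contribute at most $q^{1-\beta}$ exceedances, against null fluctuations of order $q^{(1-t^2)/2+o(1)}$. For $r<2\beta-1$, their contribution to a thresholding statistic is thus negligible at every level. We overcome this by using fourth moments to locate such clusters.

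### 3.1. Dependence among sample covariances

The first fact we need is an average bound on $\mathbf K=(K_{ef})$. It is a version of Theorem 1.17 of Boedihardjo, Kileel and Tombs (2026).

**PROPOSITION 1.** *Under Assumption 2, $\|\boldsymbol\Sigma\|_F^2\le\kappa^4p$ and $\|\mathbf K\|_F\le2\kappa^4p$.*

This bound also holds in Design I, so it cannot yield a boundary below $2\beta-1$. To go further, let $H_\varepsilon$ be the graph whose vertices are the pairs in $\mathcal E$, in which $e\ne f$ are neighbors if $|K_{ef}|>\varepsilon$.

For any graph $H$ on $\mathcal E$ and any integer $D\ge1$, define $\Gamma(H,D)\subset\mathcal E$ as follows. Start from $F=\mathcal E$ and $\Gamma=\emptyset$, and repeat these steps until $F$ is empty, breaking ties by a fixed rule.

- **(a)** If some $e\in F$ has fewer than $D$ neighbors in $F$, delete it from $F$.
- **(b)** Otherwise, among the variables occurring in $F$, take one that occurs in the fewest pairs. Move those pairs from $F$ to $\Gamma$.

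Coloring the pairs deleted in (a) greedily, in reverse order of deletion, shows that

$$\mathcal E\setminus\Gamma(H,D)\text{ is a union of }D\text{ classes, none containing two neighbors in }H.\tag{3.1}$$

The next theorem says that the exceptional set $\Gamma$ is small.

**THEOREM 2.** *Let $1\le\alpha\le2$, $P\in\mathcal P_\alpha$ and $0<\varepsilon\le1/2$. There is a constant $C_0$, depending only on $\kappa$, such that*

$$|\Gamma(H,D)|\le Dp\quad\text{whenever}\quad H\subset H_\varepsilon\ \text{ and }\ D\ge C_0\,\varepsilon^{-29}p^{3(2-\alpha)/2}.$$

*In particular, for a sub-Gaussian vector there is $D=D(\kappa,\varepsilon)$, free of $p$, such that all but $Dp$ pairs can be split into $D$ classes with $|K_{ef}|\le\varepsilon$ for distinct $e,f$ in the same class.*

If the conclusion failed, a small random subset of the variables would predict a much larger set of them, which sub-Gaussian tails forbid. This use of a random subset comes from the lower bound of Katz and Trevisan (2000) for locally decodable codes. For characters, sub-Gaussianity is equivalent to the Sidon property, whose arithmetic consequences are classical (see Pisier, 2016). Theorem 2 needs neither a group structure nor exact relations among the variables.

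The theorem gives two cases. If most signals lie outside $\Gamma$, many of them are nearly uncorrelated, and thresholding works. If most lie in $\Gamma$, there are about $q^{1-\beta}$ signals among only about $q^{1/2}$ candidates. Counting exceedances in $\Gamma$ then succeeds once $r>\beta-1/2$, whatever the dependence. Since $\beta-1/2\le\mathrm{DB}(\beta)$, neither case entails a loss.

### 3.2. Multi-level screened test

Put

$$\lambda=\sqrt{\log(q)/n},\qquad \eta=1/\log\min(\lambda^{-1},\log q),\qquad n_0=\lfloor\eta n\rfloor.$$

Then $\eta\to0$, $\lambda\le e^{-1/\eta}$ and $\log q\ge e^{1/\eta}$. Split the sample into four parts $I_1,\dots,I_4$ of size $n_0$ and a main part $I_0$ of size $N=n-4n_0$. Let MoM denote the median of the means over $\lceil40\log p\rceil$ equal blocks of a subsample, with any remainder discarded (see Lugosi and Mendelson, 2019).

*Step 1: fourth moments.* Let $\hat\mu_j$ be the MoM of $X_{kj}$ over $I_1$, and put $\tilde Y_{ke}=(X_{ki}-\hat\mu_i)(X_{kj}-\hat\mu_j)$. Using $I_2$, compute

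$$\hat K_{ef}=\mathrm{MoM}(\tilde Y_e\tilde Y_f)-\mathrm{MoM}(\tilde Y_e)\,\mathrm{MoM}(\tilde Y_f),\qquad \hat\theta_e=\max(\hat K_{ee},\eta).$$

Let $\hat H$ join $e\ne f$ if $|\hat K_{ef}|>2\eta$. Let $\mathcal G$ consist of $\mathcal E$ and the sets $\Gamma(\hat H,D)$, where $D\le q$ runs over the powers of two.

*Step 2: screening.* Let $\xi_{ke}$ be $\tilde Y_{ke}/\hat\theta_e^{1/2}$ clipped to $[-\lambda^{-1/2},\lambda^{-1/2}]$. For $t\in\mathcal T=\{\eta,2\eta,\dots\}\cap(0,1]$, put

$$Z_e=\frac{\sum_{k\in I_0}\xi_{ke}}{\sqrt{2N\log q}},\qquad A(t)=\{e:|Z_e|>t\}.$$

*Step 3: testing.* Let $\hat\sigma_e^{(3)}$ and $\hat\sigma_e^{(4)}$ be the unbiased sample covariances from $I_3$ and $I_4$, and put

$$T_n(t)=n_0\sum_{e\in A(t)}\hat\sigma_e^{(3)}\hat\sigma_e^{(4)}.$$

The counting test $\phi_1$ rejects $H_0$ if

$$|A(t)\cap\Gamma|>|\Gamma|\,q^{-t^2+\sqrt\eta}\quad\text{for some }t\in\mathcal T,\ \Gamma\in\mathcal G.\tag{3.2}$$

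The full test $\phi_2$ rejects if (3.2) holds or if

$$T_n(t)>q^{(1-t^2)/2+\sqrt\eta}\quad\text{for some }t\in\mathcal T.\tag{3.3}$$

Both tests run in polynomial time, and neither uses $\kappa$, $\alpha$, $\beta$ or $r$.

The search over thresholds follows Donoho and Jin (2004) and Chen, Qiu and Zhang (2023). Screening on one subsample and testing on another is familiar from Wasserman and Roeder (2009). Here it gives $T_n(t)$ mean exactly zero under every null law. The null mean of a thresholded sum, whose approximation limits the earlier non-Gaussian results, is never needed.

**THEOREM 3.** *The size of $\phi_1$ tends to zero uniformly over $\mathcal P_{\mathrm M}\cap H_0$. The size of $\phi_2$ tends to zero uniformly over $\mathcal P_{\mathrm F}\cap H_0$.*

The critical values are chosen for first order asymptotics. We make no claim about calibration at a fixed level in small samples.

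## 4. Power analysis and detection boundaries

The following proposition turns a bound on the exceptional set into a statement about power.

**PROPOSITION 2.** *Let $0\le\tau<1-\beta$, and let $D\le q^{\tau+o(1)}$ be a power of two. If $r>\mathrm{DB}(\beta+\tau)$, the power of $\phi_2$ tends to one uniformly over all $P\in\mathcal P_{\mathrm F}\cap\mathcal U(\beta,r)$ such that $|\Gamma(H,D)|\le Dp$ for every $H\subset H_\eta$.*

**THEOREM 4.** *For $\beta\in(1/2,1)$:*

*(i) $R(\phi_2;\mathcal P_2)\to0$ if $r>\mathrm{DB}(\beta)$;*

*(ii) $R(\phi_2;\mathcal P_{\mathrm F})\to0$ if $r>2\beta-1$;*

*(iii) $R(\phi_1;\mathcal P_{\mathrm M})\to0$ if $r>\beta$.*

Theorems 1 and 4 and the nesting of the classes give the main result.

**COROLLARY 1.** *If $p\to\infty$ and $\log p=o(n)$, the detection boundaries for every $\beta\in(1/2,1)$ are as follows.*

| Class of distributions | Detection boundary | Attained by |
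|---|---|---|
| Gaussian, $\mathcal P_{\mathrm G}$; sub-Gaussian, $\mathcal P_2$ | $\mathrm{DB}(\beta)$ | $\phi_2$ |
| $\mathcal P_\alpha$ with $0<\alpha\le1$; joint fourth moments, $\mathcal P_{\mathrm F}$ | $2\beta-1$ | $\phi_2$ |
| Marginal moments only, $\mathcal P_{\mathrm M}$ | $\beta$ | $\phi_1$ |

The three boundaries are strictly ordered on $(1/2,1)$. The Gaussian family is thus least favorable among all sub-Gaussian laws. For $\beta\le3/4$, passing to sub-exponential laws exactly doubles the required $r$.

The Gaussian class of Chen, Qiu and Zhang (2023) has bounded spectrum, so it lies in $\mathcal P_{\mathrm G}$ for a suitable $\kappa$. Their lower boundary is therefore tight over the entire sparsity range.

## 5. Intermediate tails and mixing data

The next result shows that $\alpha=2$ is the exact point at which the classical boundary is lost.

**THEOREM 5.** *Let $1<\alpha<2$ and $\beta\in(1/2,1)$.*

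*(i) If $\beta'=\beta+3(2-\alpha)/4<1$ and $r>\mathrm{DB}(\beta')$, then $R(\phi_2;\mathcal P_\alpha)\to0$.*

*(ii) If $\kappa$ exceeds a constant depending on $\alpha$ and $\beta$, and*

$$r<\frac{2\alpha}{3\alpha-2}\Big(\beta-\frac12\Big),$$

*then $\inf_\phi R(\phi;\mathcal P_\alpha)\to1$.*

For fixed $\beta\le3/4$, the additional signal strength needed is therefore positive and of exact order $2-\alpha$ as $\alpha\uparrow2$. The bound in (ii) tends to the true boundary at both ends, $\alpha=1$ and $\alpha=2$. We have not determined the exact boundary in between.

Mixing sequences with sub-Gaussian marginals are not assumed to be jointly sub-Gaussian, but the same test covers them.

**PROPOSITION 3.** *Fix $\gamma\in(0,1)$. Let $\mathcal P_{\mathrm{mix}}$ consist of the laws in $\mathcal P_{\mathrm M}$ whose variables, in some order, have strong mixing coefficients at most $\kappa\gamma^h$ at lag $h$. Then $R(\phi_2;\mathcal P_{\mathrm{mix}})\to0$ for all $\beta\in(1/2,1)$ and $r>\mathrm{DB}(\beta)$.*

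For suitable constants, this class contains the non-Gaussian model of Chen, Qiu and Zhang (2023).

## APPENDIX: PROOFS

The tests are shift invariant, so we take $\boldsymbol\mu=0$. Positive constants $C,c$ depend only on the fixed parameters and may change from line to line. Asymptotic statements are for large $n$ and are uniform over the class considered. We write "whp" for "with probability tending to one".

### A.1. Lower boundaries

Suppose that $L$ is the likelihood ratio of a mixture of alternatives against one null law. Every test then has risk at least $1-\mathrm E_0|L-1|/2$, so it suffices to show that $\mathrm E_0|L-1|\to0$. Note that $\rho\to0$ and $n\rho^2=\{2r+o(1)\}\log q$.

**Proof of Theorem 1(i).** Take $N(0,\mathbf I_p)$ as the null law. Let $U$ be a uniformly random set of $m$ disjoint pairs, and give these pairs correlation $\rho$. These laws belong to $\mathcal P_{\mathrm G}\cap\mathcal U(\beta,r)$, because $\theta_e=1+\rho^2$ on $U$. We have $L=\mathrm E_U\prod_{e\in U}\ell_e$, where $\ell_e$ is the likelihood ratio of the $n$ observations on the pair $e$. For $s\in(0,1]$, a Gaussian integral gives

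$$\mathrm E_0\ell_e^{1+s}=(1-\rho^2)^{-ns/2}(1-s^2\rho^2)^{-n/2}=q^{rs(1+s)+o(1)}.$$

Take $s=1$ if $\beta\le3/4$, and $s=\sqrt{1-\beta}/(1-\sqrt{1-\beta})$ otherwise. Then $\beta(1+s)-1=s(1+s)\mathrm{DB}(\beta)$, so

$$\chi:=q^{1-\beta(1+s)}\,\mathrm E_0\ell_e^{1+s}\to0.$$

Let $\tilde L_U=\prod_{e\in U}\ell_e\mathbb I(\ell_e\le q^\beta)$ and $\tilde L=\mathrm E_U\tilde L_U$. The union bound and Markov's inequality give

$$\mathrm E_0(L-\tilde L)\le mq^{-\beta s}\,\mathrm E_0\ell_e^{1+s}\le\chi.$$

It remains to show that $\mathrm E_0\tilde L^2\le1+o(1)$.

The expectation $\mathrm E_0\tilde L_U\tilde L_{U'}$ factors over the components of $U\cup U'$, which are of three kinds.

- A common pair contributes at most $q^{\beta(1-s)}\mathrm E_0\ell_e^{1+s}=\chi q^{2\beta-1}=:w_1$.
- A path contributes at most $1$. Drop the indicators and integrate the variables successively from one end.
- A cycle of length $2j\ge4$ contributes at most $w_j:=(1-\rho^{2j})^{-n}\le(1-\rho^4)^{-n}=q^{o(1)}$. Indeed, the likelihood ratio of one observation is the Mehler kernel, with eigenvalues $1,\rho,\rho^2,\dots$. The integral around the cycle is the trace of its $2j$th power.

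Fix $U$. Call a set of $j$ disjoint pairs a *$j$-circuit* if it forms an alternating cycle with $j$ pairs of $U$, where a $1$-circuit is a pair of $U$. There are at most $(2m)^j$ such circuits. Any $k\le m$ given pairs all belong to $U'$ with probability at most $\{m/\binom{p-2m}2\}^k\le(2m/q)^k$, since $m=o(p)$. Summing over the possible families of circuits contained in $U'$ gives

$$\mathrm E_0\tilde L^2\le\exp\Big\{\sum_{j\ge1}w_j\Big(\frac{4m^2}q\Big)^j\Big\}\le\exp\Big\{4\chi+q^{o(1)}\sum_{j\ge2}(4q^{1-2\beta})^j\Big\}\to1.\qquad\square$$

**LEMMA A.1.** *In model (2.3), suppose that $|\mathcal C|=q^{\gamma+o(1)}$ and $r<\gamma$. Then the total variation distance between $P_0^{\otimes n}$ and $|\mathcal C|^{-1}\sum_{c\in\mathcal C}P_c^{\otimes n}$ tends to zero.*

**Proof.** We may let the observer see $\omega_1,\dots,\omega_n$. With $J=|\mathcal C|$, the likelihood ratio is $L=J^{-1}\sum_c\ell_c$, where $\ell_c=\prod_k\{1+\rho c(\omega_k)\}$. Distinct nonconstant characters are pairwise independent uniform signs. Hence the $\ell_c$ are pairwise independent, with mean one and

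$$\mathrm E_0\ell_c^{1+s}=\big[\{(1+\rho)^{1+s}+(1-\rho)^{1+s}\}/2\big]^n=q^{rs(1+s)+o(1)}.$$

Choose $s\in(0,1]$ with $r(1+s)<\gamma$, so that $\chi:=J^{-s}\mathrm E_0\ell_c^{1+s}\to0$. Truncating at $J$,

$$\mathrm E_0|L-1|\le2\mathrm E_0\ell_c\mathbb I(\ell_c>J)+\{J^{-1}\mathrm E_0\ell_c^2\mathbb I(\ell_c\le J)\}^{1/2}\le2\chi+\chi^{1/2}\to0.\qquad\square$$

**Proof of Theorem 1(ii) and (iii).** In both designs the variables are signs and $\theta_e\in\{1,1-\rho^2\}$. So all the laws lie in $\mathcal P_{\mathrm M}$, and $P_c\in\mathcal U(\beta,r)$. Lemma A.1 with Design II proves (iii).

In Design I, a unit linear combination $g$ of the variables is a polynomial of degree at most two in independent signs, with $\|g\|_2=1$ under $P_0$. The inequality of Bonami (1970) gives $\|g\|_s\le s-1$ for $s\ge2$. Passing to $P_c$ multiplies this bound by at most $2^{1/s}$, since the density is at most $2$. Hence all the laws lie in $\mathcal P_1$, and Lemma A.1 proves (ii). $\square$

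### A.2. Dependence among sample covariances

**Proof of Proposition 1.** The eigenvalues of $\boldsymbol\Sigma$ are at most $\kappa^2$, which gives the first bound. For an independent copy $\mathbf X'$ of $\mathbf X$,

$$\sum_{i,j,k,l}(\mathrm EX_iX_jX_kX_l)^2=\mathrm E\langle\mathbf X,\mathbf X'\rangle^4\le\kappa^4\mathrm E|\mathbf X'|^4\le\kappa^8p^2.$$

The second bound follows from $K_{ef}=\mathrm EY_eY_f-\sigma_e\sigma_f$ and the triangle inequality. $\square$

**Proof of Theorem 2.** Constants in this proof depend only on $\kappa$. Step (b) is executed at most $p$ times, because each execution eliminates a variable. It suffices to show that each execution moves fewer than $D$ pairs.

Suppose not. Then there is a nonempty $F\subset\mathcal E$, involving a set $V$ of variables, such that

$$\begin{gathered}\text{each }j\in V\text{ occurs in at least }D\text{ pairs of }F,\\ \text{each }e\in F\text{ has at least }D\text{ neighbors in }F\text{ under }H_\varepsilon.\end{gathered}\tag{A.1}$$

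Let $\delta=c_1\varepsilon^9p^{\alpha/2-1}$ and $L=\lceil3\delta^{-3}\rceil$, where $c_1\in(0,1)$ is chosen in Step 4.

*Step 1: each variable has many disjoint predictors.* For any square integrable $W$,

$$\sum_l(\mathrm EWX_l)^2=\sup_{|\mathbf u|=1}(\mathrm EW\langle\mathbf u,\mathbf X\rangle)^2\le\kappa^2\mathrm EW^2.$$

Taking $W=(Y_e-\sigma_e)X_k$ gives $\sum_{l\ne k}K_{e,\{k,l\}}^2\le C_1$, where we may assume $C_1\ge1$. So at most $C_1\varepsilon^{-2}$ neighbors of $e$ contain any given variable $k$. We take $C_0$ large enough, given $c_1$, that $D>3LC_1\varepsilon^{-2}$.

Fix $j\in V$. We construct $L$ disjoint triples $\{i,k,l\}\subset V$ such that $|K_{ef}|>\varepsilon$ for $e=\{i,j\}$ and $f=\{k,l\}$. Suppose that fewer than $L$ have been found, and let $V_0$ be their union. By (A.1), there is $i\notin V_0$ with $e=\{i,j\}\in F$. At most $3LC_1\varepsilon^{-2}<D$ neighbors of $e$ meet $V_0\cup\{i\}$. Some neighbor $f\in F$ therefore avoids this set, and $\{i\}\cup f$ is the next triple.

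Each triple provides a predictor of $X_j$:

$$W=\mathrm{sign}(K_{ef})\,X_i(X_kX_l-\sigma_f),\qquad \mathrm EX_jW=|K_{ef}|>\varepsilon.$$

*Step 2: discretization.* Let $\gamma=c_2\varepsilon$. Define $\tilde X_k$ by rounding $X_k$ toward zero to a multiple of $\gamma$ if $|X_k|\le1/\gamma$, and put $\tilde X_k=0$ otherwise. Then $|\tilde X_k|\le|X_k|$, and $\tilde X_k$ takes at most $M=3\gamma^{-2}$ values. Assumption 1 gives $\|X_k-\tilde X_k\|_4\le(1+\kappa^2)\gamma$.

Let $\tilde W$ be $W$ with $X_i,X_k,X_l$ replaced by their discretizations. For small $c_2$, Hölder's inequality yields

$$\mathrm EX_j\tilde W\ge\varepsilon/2,\qquad|\tilde W|\le C\varepsilon^{-3}.\tag{A.2}$$

*Step 3: a small set predicts half of $V$.* Include each element of $V$ in a set $R$ independently with probability $\delta$. Let $J$ be the set of $j\in V$ for which at least one of the $L$ triples lies in $R$. The triples of a given $j$ are disjoint, so $\mathbb P(j\notin J)=(1-\delta^3)^L<1/8$. By Markov's inequality, $\mathbb P(|J|<|V|/2)\le1/4$ and $\mathbb P(|R|>2\delta|V|)\le1/2$.

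Fix an $R$ with $|J|\ge|V|/2$ and $|R|\le2\delta|V|$. For $j\in J$, let $w_j$ be one of its discretized predictors whose triple lies in $R$. For other $j$, let $w_j=0$. The random vector $\mathbf w$ takes at most $M^{|R|}$ values. By (A.2), each has norm at most $C\varepsilon^{-3}|V|^{1/2}$, and

$$\mathrm E\langle\mathbf w,\mathbf X\rangle\ge\varepsilon|V|/4.$$

*Step 4: contradiction.* Let $h=|R|\log M$, which is at least $1$ because $R$ is nonempty. Summing over the at most $e^h$ possible values $\mathbf z$ of $\mathbf w$ and using Assumption 3($\alpha$),

$$\frac{\varepsilon|V|}4\le\Big(\sum_{\mathbf z}\mathrm E|\langle\mathbf z,\mathbf X\rangle|^h\Big)^{1/h}\le C\varepsilon^{-3}|V|^{1/2}(2\delta|V|\log M)^{1/\alpha}.$$

Since $\log M\le C/\varepsilon$ and $1\le\alpha\le2$, this implies

$$\delta\ge c_3\varepsilon^9|V|^{\alpha/2-1}\ge c_3\varepsilon^9p^{\alpha/2-1},$$

where $c_3$ does not depend on $c_1$. Choosing $c_1<c_3$ gives a contradiction. The last assertion of the theorem follows from (3.1) with $H=H_\varepsilon$. $\square$

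### A.3. The screening statistics

A subscript $*$ denotes conditioning on the subsamples $I_1$ and $I_2$.

**LEMMA A.2.** *For $P\in\mathcal P_{\mathrm M}$, there is an event $\mathcal O$, determined by $I_1\cup I_2$ and of probability at least $1-C/p$, on which $H_{3\eta}\subset\hat H\subset H_\eta$ and, for all $e,f$,*

$$|\mathrm E_*Z_e-\nu_e|\le C\eta(1+|\nu_e|),\qquad \Big|\mathrm{Cov}_*(\xi_{ke},\xi_{kf})-\frac{K_{ef}}{\sqrt{\theta_e\theta_f}}\Big|\le C\eta,\qquad \mathrm E_*\xi_{ke}^4\le C,\tag{A.3}$$

$$\mathbb P_*(|Z_e-\mathrm E_*Z_e|>x)\le2q^{-x^2+C\eta},\qquad0\le x\le1.\tag{A.4}$$

*Consequently,*

$$\mathbb P_*\{e\in A(t)\}\le2q^{-t^2+C\eta}\quad\text{if }|\nu_e|\le\eta\text{ and }t\in\mathcal T.\tag{A.5}$$

**Proof.** Put $\Delta=\lambda/\sqrt\eta$, which is of order $\sqrt{\log(p)/n_0}$. Since $\lambda\le e^{-1/\eta}$, each of $\Delta$, $\Delta^2/\lambda$ and $\lambda^{1/2}$ is $o(\eta)$.

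For a variable with bounded variance, Chebyshev's inequality puts each block mean within $C\Delta$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the MoM is then within $C\Delta$ with probability at least $1-p^{-5}$.

Applying this on $I_1$ gives $\max_j|\hat\mu_j|\le C\Delta$. Conditionally on $I_1$, we then have $\mathrm E\tilde Y_e=\sigma_e+O(\Delta^2)$ and $\|\tilde Y_e-Y_e\|_4\le C\Delta$. Applying it on $I_2$ to the at most $p^4$ variables $\tilde Y_e$ and $\tilde Y_e\tilde Y_f$ gives $\max_{e,f}|\hat K_{ef}-K_{ef}|\le C\Delta\le\eta$. Let $\mathcal O$ be the event that all these bounds hold. The inclusions of graphs follow.

The variable $\tilde Y_{ke}/\hat\theta_e^{1/2}$ has a bounded fourth moment. Clipping therefore changes it by $O(\lambda^{3/2})$ in $L^1$ and by $O(\lambda^{1/2})$ in $L^2$. Since $\mathrm E_*Z_e=\sqrt{N/n}\,\mathrm E_*\xi_{ke}/(\sqrt2\lambda)$ and $N/n=1-O(\eta)$, we obtain (A.3).

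By Bernstein's inequality, the probability in (A.4) is at most

$$2\exp\Big\{-\frac{x^2N\log q}{N(1+C\eta)+C\lambda^{-1/2}\sqrt{N\log q}}\Big\}\le2q^{-x^2+C\eta}.$$

Finally, (A.5) follows because $|\mathrm E_*Z_e|\le C\eta$ when $|\nu_e|\le\eta$. $\square$

From now on we work conditionally on $I_1\cup I_2$ and on the event $\mathcal O$. All bounds are uniform on $\mathcal O$.

**LEMMA A.3.** *Fix $x\in(0,1)$ and $\epsilon>0$. Let $S_0$ be a set of $M=\lceil q^{x^2}\rceil$ pairs with $|K_{ef}|\le3\eta$ for distinct $e,f\in S_0$, and let $\iota_e\in\{-1,1\}$. Then, uniformly in $S_0$ and the signs,*

$$\mathbb P_*\Big\{\max_{e\in S_0}\iota_e(Z_e-\mathrm E_*Z_e)\le x-\epsilon\Big\}\to0.$$

**Proof.** We use Lindeberg replacement for a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Write the vector with entries $\iota_e(Z_e-\mathrm E_*Z_e)$ as $\sum_{k\in I_0}\mathbf V_k$, where

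$$V_{ke}=\iota_e(\xi_{ke}-\mathrm E_*\xi_{ke})/\sqrt{2N\log q}.$$

Let $\mathbf V_k'$ be independent centered Gaussian vectors with the same covariance as $\mathbf V_k$.

We have $\sum_k\mathbf V'_k=\boldsymbol\zeta/\sqrt{2\log q}$, where $\boldsymbol\zeta$ is Gaussian. By (A.3), its covariance is entrywise within $C\eta$ of the identity. The Sudakov–Fernique inequality gives $\mathrm E\max_e\zeta_e\ge\{1-o(1)\}\sqrt{2\log M}$. The Gaussian Poincaré inequality gives $\mathrm{Var}(\max_e\zeta_e)\le2$. Hence

$$\mathbb P_*\Big(\max_e\sum_kV'_{ke}\le x-\epsilon/2\Big)\to0.\tag{A.6}$$

Let $h=4\epsilon^{-1}\log M$ and $F(\mathbf z)=h^{-1}\log\sum_e\exp(hz_e)$, so that $0\le F(\mathbf z)-\max_ez_e\le\epsilon/4$. Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,x-3\epsilon/4]$ and to $0$ on $[x-\epsilon/2,\infty)$. Then $\Psi=g\circ F$ satisfies

$$\mathbb I(\max_ez_e\le x-\epsilon)\le\Psi(\mathbf z)\le\mathbb I(\max_ez_e\le x-\epsilon/2).\tag{A.7}$$

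Let $\pi_e(\mathbf z)$ be the probability weights proportional to $\exp(hz_e)$. The $j$th derivative of $F$ in direction $\mathbf v$ is $h^{j-1}$ times the $j$th cumulant of $v_e$ under these weights. It follows that

$$|\partial_{\mathbf v}^3\Psi(\mathbf z)|\le Ch^2\sum_e\pi_e(\mathbf z)|v_e|^3.$$

For $0\le s\le1$, Jensen's inequality gives

$$\pi_e(\mathbf z+s\mathbf v)\le\pi_e(\mathbf z)\sum_f\pi_f(\mathbf z)\exp(h|v_e-v_f|).$$

For $\mathbf v=\mathbf V_k$ we have $h|v_e-v_f|\le C\lambda^{1/2}$. For $\mathbf v=\mathbf V'_k$, the variable $h(v_e-v_f)$ is centered Gaussian with standard deviation $O(\lambda)$. In both cases,

$$\mathrm E_*|v_e|^3\exp(h|v_e-v_f|)\le C(N\log q)^{-3/2}.$$

Now replace $\mathbf V_k$ by $\mathbf V'_k$ one at a time. Expand $\Psi$ around the sum of the other $N-1$ vectors, which is independent of both. The terms of order at most two have equal expectations, so

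$$\Big|\mathrm E_*\Psi\Big(\sum_k\mathbf V_k\Big)-\mathrm E_*\Psi\Big(\sum_k\mathbf V'_k\Big)\Big|\le CNh^2(N\log q)^{-3/2}=O(\lambda)\to0.$$

Together with (A.6) and (A.7), this proves the lemma. $\square$

### A.4. Size and power

The covariance matrix $\boldsymbol\Omega$ of $(\sqrt{n_0}\hat\sigma_e^{(3)})_{e\in\mathcal E}$ has entries

$$\Omega_{\{i,j\},\{k,l\}}=K_{\{i,j\},\{k,l\}}+\frac{\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}}{n_0-1}.$$

On $\mathcal P_{\mathrm F}$ these entries are bounded, and $\|\boldsymbol\Omega\|_F^2\le Cq$ by Proposition 1.

For $A=A(t)$, let $\boldsymbol\Omega_A$ be the corresponding principal submatrix, and put $\mathbf d=(\sqrt{n_0}\sigma_e)_{e\in A}$. The subsamples are independent. Conditionally on $I_0\cup I_1\cup I_2$, therefore,

$$\mathrm ET_n(t)=|\mathbf d|^2,\qquad \mathrm{Var}\,T_n(t)=2\mathbf d^{\mathrm T}\boldsymbol\Omega_A\mathbf d+\|\boldsymbol\Omega_A\|_F^2\le2|\mathbf d|^2\|\boldsymbol\Omega_A\|_F+\|\boldsymbol\Omega_A\|_F^2.\tag{A.8}$$

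**Proof of Theorem 3.** Under $H_0$, (A.5) applies to every pair. By Markov's inequality, each inequality in (3.2) has conditional probability at most $2q^{-\sqrt\eta+C\eta}$.

On $\mathcal P_{\mathrm F}$, (A.8) also gives

$$\mathrm E_*T_n(t)^2\le\sum_{e,f}\Omega_{ef}^2\,\mathbb P_*\{e\in A(t)\}\le Cq^{1-t^2+C\eta}.$$

So each inequality in (3.3) has conditional probability at most $Cq^{-2\sqrt\eta+C\eta}$. There are $O(\eta^{-1}\log q)$ inequalities in all. Since $\eta\to0$ and $\eta\ge1/\log\log q$, the union bound tends to zero. $\square$

**LEMMA A.4.** *Let $P\in\mathcal P_{\mathrm F}$, $t\in\mathcal T$ and $B=\{e:|\nu_e|>\eta\}$. If $|A(t)\cap B|\ge q^{(1-t^2)/2+c}$ whp for a fixed $c>0$, then (3.3) holds whp.*

**Proof.** Put $k=|A\cap B|$. We have

$$\|\boldsymbol\Omega_A\|_F^2\le Ck^2+2\sum_{e\in A\setminus B}\sum_f\Omega_{ef}^2.$$

By (A.5), the double sum has conditional mean at most $Cq^{1-t^2+C\eta}$. It is therefore at most $k^2$ whp, so $\|\boldsymbol\Omega_A\|_F\le Ck$ whp.

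For $e\in B$, we have $n_0\sigma_e^2\ge C^{-1}\eta^3\log q\to\infty$. Thus $|\mathbf d|^2/k\to\infty$. By (A.8) and Chebyshev's inequality, $T_n(t)\ge|\mathbf d|^2/2\ge k$ whp, which implies (3.3). $\square$

For the rest of this subsection, let $P\in\mathcal U(\beta,r)$, and let $S$ be a set of $m$ pairs with $|\nu_e|\ge\sqrt r$. Decreasing $r$ enlarges $\mathcal U(\beta,r)$, so we may assume that $r<1$. By (A.3),

$$\mathrm{sign}(\sigma_e)\,\mathrm E_*Z_e\ge\sqrt r-C\eta,\qquad e\in S.\tag{A.9}$$

Fix $t_0\in(0,\sqrt r)$, and take $t\in\mathcal T$ within $\eta$ of $t_0$. By (A.4) and (A.9), $\max_{e\in S}\mathbb P_*\{e\notin A(t)\}\to0$. Markov's inequality then shows that, for any $S'\subset S$ determined by $I_1\cup I_2$,

$$|A(t)\cap S'|\ge|S'|/2\quad\text{whp}.\tag{A.10}$$

**Proof of Proposition 2.** Put $\beta'=\beta+\tau$ and $\Gamma=\Gamma(\hat H,D)\in\mathcal G$. Since $\hat H\subset H_\eta$, we have $|\Gamma|\le Dp\le q^{\tau+1/2+o(1)}$.

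*Case 1: $|S\cap\Gamma|\ge m/2$.* As $r>\mathrm{DB}(\beta')\ge\beta'-1/2$, we can choose $t_0^2\in(\beta'-1/2,r)$. By (A.10), $|A(t)\cap\Gamma|\ge m/4$ whp. On the other hand,

$$|\Gamma|\,q^{-t^2+\sqrt\eta}\le q^{\tau+1/2-t_0^2+o(1)}=o(m).$$

So (3.2) holds whp.

*Case 2: $|S\setminus\Gamma|>m/2$.* By (3.1) and $H_{3\eta}\subset\hat H$, there is $S'\subset S$ with $|S'|\ge m/(2D)\ge q^{1-\beta'-o(1)}$ and $|K_{ef}|\le3\eta$ for distinct $e,f\in S'$. Put

$$x=\min(\sqrt r,1-\sqrt r),\qquad g=1-\beta'-x^2-\frac{1-(\sqrt r+x)^2}2.$$

We claim that $g>0$. If $r\le1/4$, then $g=r-(\beta'-1/2)>0$. If $r>1/4$, then $g=1-\beta'-(1-\sqrt r)^2$. This is positive for $\beta'\le3/4$ because $(1-\sqrt r)^2<1/4$, and for $\beta'>3/4$ because $r>\mathrm{DB}(\beta')$. In particular, $x^2<1-\beta'$.

Fix $0<\epsilon<\min(g,x)/4$, and take $t\in\mathcal T$ within $\eta$ of $\sqrt r+x-2\epsilon$. Choose at least $q^{1-\beta'-x^2-o(1)}$ disjoint subsets of $S'$, each of size $\lceil q^{x^2}\rceil$. By (A.9) and Lemma A.3 with $\iota_e=\mathrm{sign}(\sigma_e)$, each subset misses $A(t)$ with probability $o(1)$, uniformly. By Markov's inequality, at least half of the subsets meet $A(t)$ whp. Hence, whp,

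$$|A(t)\cap S|\ge q^{1-\beta'-x^2-o(1)}\ge q^{(1-t^2)/2+g-2\epsilon-o(1)}.$$

Lemma A.4 completes the proof. $\square$

**Proof of Theorem 4.** Theorem 3 controls the sizes.

For (i), apply Theorem 2 with $\alpha=2$ and $\varepsilon=\eta$. Let $D$ be the least power of two above $C_0\eta^{-29}$. Then $D=q^{o(1)}$, and Proposition 2 applies with $\tau=0$.

For (ii), choose $t_0^2\in(2\beta-1,r)$. By (A.10), $|A(t)\cap S|\ge m/2$ whp. Since $1-\beta>(1-t_0^2)/2$, Lemma A.4 applies.

For (iii), choose $t_0^2\in(\beta,r)$. By (A.10), $|A(t)|\ge m/2>q^{1-t^2+\sqrt\eta}$ whp. This is (3.2) with $\Gamma=\mathcal E$. $\square$

### A.5. Intermediate tails and mixing data

**Proof of Theorem 5.** Part (i) follows from Theorem 3, Theorem 2 with $\varepsilon=\eta$, and Proposition 2 with $\tau=3(2-\alpha)/4$.

For (ii), we thin Design I at random. Random sets of this kind, and the relation between their density and the tails of the associated chaos, come from the theory of combinatorial dimension (Blei and Körner, 1984; Blei and Janson, 2004). Put

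$$d=2/\alpha\in(1,2),\quad b=\big\lfloor\{p/(6m)\}^{1/(3-d)}\big\rfloor,\quad \pi=b^{d-2},\quad a=\lceil2m/\pi^2\rceil.$$

Then $b\ge p^c$ and $a,b\le p$. Include each point of $[a]\times[b]$ in $G$ independently with probability $\pi$. By Chernoff's bound, whp every row contains at most $2b^{d-1}$ points and every two columns have at least $m$ rows in common. In particular, $|G|\le2ab\pi\le6mb^{3-d}\le p$.

We claim that also, whp, for all integers $h\ge1$,

$$|G\cap(I\times J)|\le C_2h^d\quad\text{whenever }|I|,|J|\le h.\tag{A.11}$$

For $h>b$, this follows from the bound on the rows. For $h\le b$, there are at most $p^{3h}$ choices of $(I,J)$. If $C_2\ge e^2$, each choice violates (A.11) with probability at most

$$\Big(\frac{eh^2\pi}{C_2h^d}\Big)^{C_2h^d}\le\{e^{-1}(h/b)^{2-d}\}^{C_2h^d}.$$

This is at most $b^{-C_2(2-d)h/2}$ if $h\le\sqrt b$, and at most $\exp(-h^d)$ if $h>\sqrt b$. For large $C_2=C_2(\alpha,\beta)$, both are at most $p^{-4h}$. The union bound proves the claim.

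Fix a set $G$ with all these properties. Use (2.3) with independent signs $u_i$ and $\mathcal C=\{v_jv_{j'}:j<j'\}$. Then every $P_c$ lies in $\mathcal P_{\mathrm M}\cap\mathcal U(\beta,r)$.

To check the joint tails, we use the following consequence of Latała (1999); see also Adamczak and Latała (2012, Theorem 3.2). For any real matrix $\mathbf z$ and $s\ge2$,

$$\Big\|\sum_{i,j}z_{ij}u_iv_j\Big\|_s\le C\Big(\sqrt s\,\|\mathbf z\|_F+\sup_{\mathbf x,\mathbf y}\sum_{i,j}z_{ij}x_iy_j\Big),$$

where the supremum is over vectors with entries in $[-1,1]$ and $|\mathbf x|^2,|\mathbf y|^2\le s$.

If $\mathbf z$ is supported on $G$, the Cauchy–Schwarz inequality bounds the sum inside the supremum by $\|\mathbf z\|_F(\sum_Gx_i^2y_j^2)^{1/2}$. The last sum is bilinear in $(x_i^2)$ and $(y_j^2)$. For integer $s$, it is therefore maximized at indicators of sets of size at most $s$, and (A.11) bounds it by $C_2s^d$.

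Adding the contribution of the remaining independent signs, every unit linear combination of the variables has $L^s$ norm at most $Cs^{1/\alpha}$ under $P_0$. The same holds under $P_c$, whose density is at most $2$. So all these laws lie in $\mathcal P_\alpha$ for large $\kappa$.

Finally, $|\mathcal C|=\binom b2=q^{\gamma+o(1)}$ with

$$\gamma=\frac{2\beta-1}{3-d}=\frac{2\alpha}{3\alpha-2}\Big(\beta-\frac12\Big),$$

and Lemma A.1 gives the result. $\square$

**Proof of Proposition 3.** Index the variables in the mixing order. Davydov's (1968) inequality bounds the covariance of $U$ and $V$ by $C\zeta^{1-1/s-1/s'}\|U\|_s\|V\|_{s'}$, where $\zeta$ is the strong mixing coefficient between them and $1/s+1/s'<1$. By Assumption 1, a moment of total degree at most four therefore factors across a gap of length $h$, up to an error $C\gamma^{h/2}$. In particular, $|\sigma_{ij}|\le C\gamma^{|i-j|/2}$.

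Four indices with range $h>0$ contain a gap of length at least $h/3$. Their joint cumulant $c_{ijkl}$ would vanish if the two sides of the gap were independent. Hence $|c_{ijkl}|\le C\gamma^{h/6}$, and $\max_i\sum_{j,k,l}|c_{ijkl}|\le C$. Now

$$\mathrm E\langle\mathbf u,\mathbf X\rangle^4=3(\mathbf u^{\mathrm T}\boldsymbol\Sigma\mathbf u)^2+\sum_{i,j,k,l} c_{ijkl}u_iu_ju_ku_l,\qquad K_{\{i,j\},\{k,l\}}=c_{ijkl}+\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}.$$

The first identity gives Assumption 2 with a larger constant. The second gives $\max_e\sum_f|K_{ef}|\le C$, so $H_\eta$ has maximal degree at most $C/\eta$.

Let $D$ be the least power of two exceeding $C/\eta$. For every $H\subset H_\eta$, step (b) is never executed, and $\Gamma(H,D)=\emptyset$. Theorem 3 and Proposition 2 with $\tau=0$ finish the proof. $\square$

## REFERENCES

Adamczak, R. and Latała, R. (2012). Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **48**, 1103–1136.

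Blei, R. and Janson, S. (2004). Rademacher chaos: tail estimates versus limit theorems. *Arkiv för Matematik*, **42**, 13–29.

Blei, R. and Körner, T. W. (1984). Combinatorial dimension and random sets. *Israel Journal of Mathematics*, **47**, 65–74.

Boedihardjo, M. T., Kileel, J. and Tombs, V. (2026). Testing the mixture model hypothesis via spectral gap. arXiv:2603.03245.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, **20**, 335–402.

Cai, T. and Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *The Annals of Statistics*, **39**, 1496–1525.

Cai, T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, **19**, 2359–2388.

Chang, J., Zhou, W., Zhou, W.-X. and Wang, L. (2017). Comparing large covariance matrices under weak conditions on the dependence structure and its application to gene clustering. *Biometrics*, **73**, 31–41.

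Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, S. X., Guo, B. and Qiu, Y. (2019). Multi-level thresholding test for high dimensional covariance matrices. arXiv:1910.13074.

Chen, S. X., Qiu, Y. and Zhang, S. (2023). Sharp optimality for high dimensional covariance testing under sparse signals. *The Annals of Statistics*, **51**, 1921–1945.

Chen, S. X., Zhang, L. X. and Zhong, P. S. (2010). Tests for high-dimensional covariance matrices. *Journal of the American Statistical Association*, **105**, 810–819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics*, **41**, 2786–2819.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, **13**, 691–696.

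Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics*, **32**, 962–994.

Hall, P. and Jin, J. (2008). Properties of higher criticism under strong dependence. *The Annals of Statistics*, **36**, 381–402.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, **6**, 47–69.

Katz, J. and Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. *Proceedings of the 32nd ACM Symposium on Theory of Computing*, 80–86.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Latała, R. (1999). Tail and moment estimates for some types of chaos. *Studia Mathematica*, **135**, 39–53.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, **19**, 1145–1190.

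Pisier, G. (2016). Subgaussian sequences in probability and Fourier analysis. arXiv:1607.01053.

Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *The Annals of Statistics*, **37**, 2178–2201.
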